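# A Sharp Noise Threshold for Online Kernel Learning with Ramp Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantee of Chen, Liang and Jian for the empirical ramp risk minimizer extends to their online algorithm PA-RAMP. Suppose that $\mathcal K(x,x)\le1$, that a function of RKHS norm at most $\lambda$ separates the classes with margin one, and that labels are flipped independently with probability $\rho<1/2$. For ramp parameter $-1<s<0$, the answer changes at $\lambda^2=1+(1-s)^2$. Up to this value, the limiting expected error on clean labels is at most $10\rho/(1+s)$ for every kernel and distribution. Beyond it, for every $\rho>0$, the worst-case limiting error is at least $1-\rho$, already for linear kernels. The Gaussian kernel also fails, in high dimension, once $\lambda$ exceeds a constant depending only on $s$. For $s=-1$, failure occurs for every $\lambda>1$, with the Gaussian kernel on the real line. All the counterexamples are learned accurately when the noise is removed.

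## 1 Introduction

Long and Servedio [9] showed that random label noise can reduce convex potential methods to chance level on linearly separable data. This is a standard reason for using bounded losses such as the ramp loss. Global minimizers of symmetric losses, which include the ramp loss with $s=-1$, are indeed unaffected by such noise [4].

Chen, Liang and Jian [1] prove an excess risk bound of order $\lambda/\sqrt n$ for the empirical ramp risk minimizer over an RKHS ball of radius $\lambda$, provided that the ball contains a minimizer of the ramp risk. Since this estimator is hard to compute, they propose PA-RAMP. It is a passive aggressive algorithm [2] that ignores badly misclassified examples; a ramp version of passive aggressive learning appears earlier in [12]. Their experiments use the Gaussian kernel, $s\in[-1,0]$ and randomly flipped labels. Two questions remain:

- First, does the hypothesis that makes the empirical minimizer consistent give any guarantee for PA-RAMP, at least when the noise is small?
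- Second, does ignoring badly misclassified examples improve on the original passive aggressive algorithm under noise?

Learners that select their own examples are known to be vulnerable. Margin-based selection amounts to optimizing a non-convex loss [5], and it can end in a poor local minimum [3, 11]. The closest lower bound we know is due to Malach and Shalev-Shwartz [10]. Their noise-resistant perceptron, randomly initialized, has error at least $1/8$ with high probability on a noiseless separable distribution. We are not aware of a previous risk bound, upper or lower, for PA-RAMP.

In this paper, we answer both questions in the worst case over margin problems with random label noise, for all $s\in[-1,0)$. In our counterexamples the noise itself causes the failure, the norm $\lambda$ stays fixed, and the error approaches one as the noise rate approaches zero. Section 2 fixes the setting. Section 3 gives the exact threshold and the Gaussian examples. Section 4 explains the mechanism and compares PA-RAMP with the untruncated algorithm. The proofs are in the Appendix.

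## 2 Preliminaries

Let $\mathcal K$ be a kernel with RKHS $\mathcal H_{\mathcal K}$ and $\mathcal K(x,x)\le1$. The general bound $\mathcal K(x,x)\le k$ of [1] reduces to this case on replacing $\lambda$ by $\lambda\sqrt k$. The ramp loss is
$$\phi_s(\alpha)=\min\{\max\{1-\alpha,0\},\,1-s\}.$$

**Definition 1** ($(\lambda,\rho)$-problem). *Let $\lambda\ge1$ and $0\le\rho<1/2$. A $(\lambda,\rho)$-problem consists of a kernel as above, an input distribution $\mu$, and $u\in\mathcal H_{\mathcal K}$ with $\|u\|\le\lambda$ and $|u|\ge1$ on the support of $\mu$. Examples are i.i.d. The input $X$ has law $\mu$, and its label is the clean label $h(X)=\operatorname{sign}u(X)$, flipped independently with probability $\rho$.*

We measure a classifier by
$$\operatorname{err}(f)=\mu\{x:h(x)f(x)\le0\}.$$
If $f$ has no zeros on the support, its excess misclassification risk is $(1-2\rho)\operatorname{err}(f)$.

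For $-1\le s\le0$ we have $\phi_s(\alpha)+\phi_s(-\alpha)\ge1-s$. The conditional ramp risk is therefore at least $\rho(1-s)$, and $u$ attains this value. So every $(\lambda,\rho)$-problem satisfies the hypothesis of [1, Theorem 3], and the empirical ramp risk minimizer has excess risk $O(\lambda/\sqrt n)$ on it.

PA-RAMP [1, Algorithm 1] starts from $f_0=0$. In round $i$ it computes $\ell_i=1-Y_if_{i-1}(X_i)$ and sets
$$f_i=\begin{cases}f_{i-1}+\dfrac{\ell_iY_i}{\mathcal K(X_i,X_i)}\,\mathcal K(X_i,\cdot),&0<\ell_i<1-s,\\[2mm] f_{i-1},&\text{otherwise.}\end{cases}\tag{1}$$
As in that algorithm, no norm constraint is imposed. For $s=0$ it never updates, so we take $s<0$. We say that it *stops at $f$* if $f_n=f$ for all large $n$. The Gaussian kernel is $e^{-\|x-x'\|^2}$.

## 3 Main theoretical results

We first locate the threshold for $-1<s<0$, and then turn to the Gaussian kernel and the endpoint $s=-1$.

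**Theorem 1.** *Let $-1<s<0$ and $\lambda^2\le1+(1-s)^2$. On every $(\lambda,\rho)$-problem, with probability at least $1-10\rho/(1+s)$, PA-RAMP never updates on a flipped label and $\operatorname{err}(f_n)\to0$. Moreover,*
$$\frac1n\sum_{i=0}^{n-1}\mathbb E\operatorname{err}(f_i)\le\frac{10\rho}{1+s}+\frac{10}n.$$

A term of order $\rho$ is necessary: if there is only one input and its first label is flipped, the algorithm never corrects it. Our main result is that the condition on $\lambda$ cannot be weakened at all.

**Theorem 2.** *Let $-1<s<0$, $\lambda^2>1+(1-s)^2$, $0<\rho<1/2$ and $\varepsilon>0$. There is a $(\lambda,\rho)$-problem, with the linear kernel and finitely many inputs on the unit sphere of some $\mathbb R^d$, with the following properties.*

*(a) With probability at least $1-\rho-\varepsilon$, PA-RAMP stops at a classifier $f$ with $\operatorname{err}(f)\ge1-\varepsilon$.*

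*(b) If the labels are not flipped, then with probability at least $1-\varepsilon$, $\operatorname{err}(f_n)\le\varepsilon$ for all large $n$.*

The kernel used in the experiments of [1] does not avoid this behavior.

**Theorem 3.** *For every $-1<s<0$ there is a constant $\Lambda_s$ such that, for all $\lambda\ge\Lambda_s$, $0<\rho<1/2$ and $\varepsilon>0$, the conclusions of Theorem 2 hold for the Gaussian kernel on some $\mathbb R^d$, with probability $(1-\rho)^2-\varepsilon$ in (a).*

As $s$ decreases to $-1$, the threshold on $\lambda^2$ rises to $5$. At $s=-1$ it drops to the smallest possible value.

**Theorem 4.** *Let $s=-1$, $\lambda>1$, $0<\rho<1/2$ and $\varepsilon>0$. There is a $(\lambda,\rho)$-problem for the Gaussian kernel on $\mathbb R$, with $h\equiv+1$, on which PA-RAMP stops at a classifier with $\operatorname{err}(f)=1$ with probability at least $1-\rho-\varepsilon$. If the labels are not flipped, then $\operatorname{err}(f_n)=0$ for all $n\ge1$.*

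Let $W_s(\lambda,\rho)$ be the supremum of $\limsup_n\mathbb E\operatorname{err}(f_n)$ over all $(\lambda,\rho)$-problems. Theorems 1, 2 and 4 give a zero-one law:
$$\lim_{\rho\downarrow0}W_s(\lambda,\rho)=\begin{cases}0,&-1<s<0,\ \ \lambda^2\le1+(1-s)^2,\\1,&-1<s<0,\ \ \lambda^2>1+(1-s)^2,\\1,&s=-1,\ \ \lambda>1.\end{cases}\tag{2}$$

## 4 Optimization

Let $-1<s<0$. If $|s|\le|f(x)|<1$, rule (1) accepts only the label that agrees with the sign of $f(x)$. The noise rate then affects when the next update at $x$ occurs, but not its direction. Below the threshold, clean updates never put a point in this zone with the wrong sign. Above it they can, and any positive noise rate eventually reinforces the mistake.

The proof of Theorem 2 amplifies one such mistake in three steps.

- Rare inputs steer the classifier until one input is in this zone with the wrong sign.
- A chain of flipped labels draws a steep decision boundary next to an input that carries almost all the mass.
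- Further rare inputs repeatedly shift the boundary. Each attempt carries it across the heavy input with probability close to $\rho^2$. Failed attempts are undone, while a successful one is permanent.

The truncation is responsible for the failure. The following is a direct consequence of the analysis in [2].

**Proposition 1.** *On every $(\lambda,\rho)$-problem, the untruncated algorithm, that is, (1) with $s=-\infty$, satisfies*
$$\frac1n\sum_{i=0}^{n-1}\mathbb E\operatorname{err}(f_i)\le8\lambda^2\rho+\frac{2\lambda^2}n.$$

Thus, for fixed $\lambda$ above the threshold, truncation raises the worst-case long-run average error from $O(\rho)$ to at least $1-\rho$.

## 5 Conclusion

For $-1<s<0$, PA-RAMP has a distribution-free guarantee under small label noise exactly when $\lambda^2\le1+(1-s)^2$. For $s=-1$ it has none for any $\lambda>1$. These are worst-case statements and do not contradict the experiments of [1]: our examples may need very long runs, and in Theorems 2 and 3 the dimension depends on $\rho$ and $\varepsilon$. We have not determined the exact threshold for the Gaussian kernel alone when $-1<s<0$, and we have not treated finite $s<-1$.

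## Appendix

Throughout, $\sigma=-s$.

### Proofs of Theorem 1 and Proposition 1

An update $f\to f'$ on $(x,y)$, with loss $\ell$ and $\kappa=\mathcal K(x,x)$, satisfies
$$\|f'-u\|^2-\|f-u\|^2=\frac\ell\kappa\bigl(2-2yu(x)-\ell\bigr).\tag{3}$$
For a clean label this is at most $-\ell^2/\kappa$. For a flipped label it is at most $(1+|u(x)|)^2/\kappa\le4u(x)^2/\kappa\le4\lambda^2$. A misclassified input with a clean label has $\ell\ge1$. Summing (3) for the untruncated algorithm gives
$$(1-\rho)\sum_{i<n}\mathbb E\operatorname{err}(f_i)\le\lambda^2+4\lambda^2\rho n,$$
which proves Proposition 1.

Now consider PA-RAMP. As long as all updates have used clean labels,
$$\|f-u\|^2\le\lambda^2-\sum\ell^2/\kappa,\qquad\sum\ell\le2\lambda^2,\tag{4}$$
where the sums run over the updates so far. For the second inequality, put $S=\sum\ell/\kappa$. Then $\|f\|^2=\sum\ell(2-\ell)/\kappa\le2S$ and $S\le\langle f,u\rangle\le\lambda\sqrt{2S}$.

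We also use that unit vectors $z,z'$ with $\langle u,z\rangle,\langle u,z'\rangle\ge1$ have $\|z+z'\|\ge2/\lambda$, and hence
$$\langle z,z'\rangle\ge2/\lambda^2-1.\tag{5}$$

Assume $\lambda^2\le1+(1+\sigma)^2<5$. Let $G_i$ be the event that no update in the first $i$ rounds uses a flipped label. We claim that on $G_i$,
$$h(x)f_i(x)>-\sigma\quad\text{on the support of }\mu.\tag{6}$$
This is clear for $i=0$. The first round always updates, with $\ell=1$. So for $i\ge1$, (4) gives
$$h(x)f_i(x)\ge1-\|f_i-u\|\sqrt{\mathcal K(x,x)}\ge1-\sqrt{\lambda^2-1}\ge-\sigma.$$
Equality throughout requires $\lambda^2=1+(1+\sigma)^2$, exactly one update so far, and $\mathcal K(X_1,X_1)=\mathcal K(x,x)=1$. In that case (5) gives $h(x)f_i(x)\ge2/\lambda^2-1>-\sigma$, because $(1-\sigma)\lambda^2=2-\sigma^2-\sigma^3<2$. This proves (6).

Call round $i$ *risky* if $G_{i-1}$ holds and $h(X_i)f_{i-1}(X_i)<\sigma$. This does not depend on the flip in round $i$. The first update on a flipped label can only occur in a risky round. By (6), either label causes an update in a risky round, and a clean label has loss greater than $1-\sigma$.

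If a $j$-th risky round occurs, all earlier risky rounds had clean labels. Applying (4) as if its own label were also clean gives $j\le2\lambda^2/(1-\sigma)$. By a union bound, $\bigcap_iG_i$ fails with probability at most $10\rho/(1-\sigma)$.

Finally, by (6), on $G_i$ every misclassified input with a clean label causes an update with $\ell\ge1$. Hence (4) gives
$$(1-\rho)\sum_{i\ge0}\mathbb E\bigl[\operatorname{err}(f_i)\,\mathbb I[G_i]\bigr]\le\lambda^2.$$
So $\operatorname{err}(f_i)\to0$ almost surely on $\bigcap_iG_i$, and the averaged bound follows as well. ∎

### Lemmas for Theorems 2 and 3

Here $0<\sigma<1$ and $\mathcal K(x,x)=1$. Except in Lemma 4, $\rho>0$. We identify an input $x$ with the unit vector $z=h(x)\mathcal K(x,\cdot)$, write $w$ for the current classifier, and call $\langle w,z\rangle$ the margin of $z$.

A *wall* is a vector $v=\pm z$, where $z$ is an input. If $\langle w,v\rangle\ge\sigma$ and this input is drawn, one of its two labels is ignored. The other, which has probability at least $\rho$, projects $w$ onto the halfspace $\{\langle\cdot,v\rangle\ge1\}$. An input whose margin has absolute value at least one causes no update.

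For a set $V$ of walls, let $C(V)$ be the intersection of their halfspaces, and let $d_V(w)$ be the distance from $w$ to $C(V)$. A *distribution on $V$* has exactly the inputs of $V$ as its support.

The first lemma is the usual convergence argument for randomized projections [8].

**Lemma 1.** *Let $V$ be finite with $C(V)\ne\emptyset$, and draw inputs from a distribution on $V$. If the starting state satisfies $d_V(w_0)\le1-\sigma$, then:*

- *every update is a projection onto the halfspace of a wall of $V$;*
- *the distance to each point of $C(V)$ is non-increasing, and $\|w_n-w_0\|\le2$;*
- *$\mathbb E\,d_V(w_n)^2\le(1-\theta)^n$, where $\theta>0$ does not depend on $w_0$.*

*Proof.* The condition $d_V(w)\le1-\sigma$ gives $\langle w,v\rangle\ge\sigma$ for all $v\in V$, so the next update is a projection. A projection with loss $\ell$ lowers the squared distance to every point of $C(V)$ by at least $\ell^2$. The first two claims follow by induction.

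Fix $q\in C(V)$ and let $L=\max_{v\in V}(1-\langle w,v\rangle)_+$. Then $w+Lq\in C(V)$, so
$$d_V(w)\le L\|q\|.\tag{7}$$
If $\mu_{\min}$ is the smallest mass, a projection with loss $L$ occurs with probability at least $\rho\mu_{\min}$. Take $\theta=\rho\mu_{\min}/\|q\|^2$. ∎

**Lemma 2.** *Let $V_0$ be a finite set of walls and $\Gamma$ a continuous path of walls starting in $V_0$, with $C(V_0\cup\Gamma)\ne\emptyset$. Let $d_{V_0}(w^*)\le1-\sigma$. There is a finite $V\subset V_0\cup\Gamma$, containing $V_0$ and the endpoint of $\Gamma$, with the following property.*

*Suppose that under a distribution $\mu_0$ on $V_0$ the algorithm visits $w^*$ with probability at least $p$. Then for all $\eta,\delta>0$ there are a distribution on $V$, within total variation $\eta$ of $\mu_0$, and a time $n$ such that, with probability at least $p-\eta$:*

- *the algorithm visits $w^*$ by time $n$;*
- *from then until time $n$ it only projects onto walls of $V$, and $\langle w,v\rangle\ge\sigma$ for all $v\in V_0$;*
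- *$d_V(w_n)\le\delta$.*

*Proof.* Fix $q\in C(V_0\cup\Gamma)$. Put $B=\|w^*\|+2\|q\|$ and $\omega=(1-\sigma)/(2B\|q\|)$. Choose points $v_0,\dots,v_J$ along $\Gamma$, from its start to its end, with $\|v_j-v_{j-1}\|\le\omega$. Put $V_j=V_0\cup\{v_1,\dots,v_j\}$. We prove the property for $V_j$ by induction. For $j=0$ it follows from Lemma 1.

Apply the statement for $V_{j-1}$ with tolerances $\eta/3$ and $\omega B$, obtaining a time $n$. Mix in the input of $v_j$ with mass at most $\eta/(3n)$. With probability at least $1-\eta/3$, the first $n$ rounds are unchanged.

On the good event, the distance to $q$ has not increased since the visit to $w^*$, so $\|w_n\|\le B$. Hence $\langle w_n,v\rangle\ge1-2\omega B$ for all $v\in V_j$, and (7) gives $d_{V_j}(w_n)\le1-\sigma$. Lemma 1 completes the step. ∎

Let $\zeta(t)$, $0\le t\le t_0$, be a Lipschitz curve of inputs with $\zeta(0)=z_0$. We say that $\zeta$ can be *pinched with probability $p$* if, for every small $\delta>0$, there is a finite set of walls $V\ni z_0,-\zeta(\delta)$ with the following property. For every $\eta>0$ there are a distribution $\mu$ on $V$ with $\mu(z_0)\ge1-\eta$ and a time at which, with probability at least $p-\eta$, the state $w^\circ$ satisfies:

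- **(P1)** $d_V(w^\circ)\le\delta$.
- **(P2)** $\langle w^\circ,\zeta(c\delta)\rangle=1-2c+o(1)$, uniformly in $c\in[0,1]$.
- **(P3)** Every $v\in V\setminus\{z_0\}$ either equals $-\zeta(t)$ with $\delta\le t\le\sqrt\delta$, or has $\langle w^\circ,v\rangle\ge A_\delta$, where $A_\delta\to\infty$.

All limits are as $\delta\to0$, with deterministic bounds that do not depend on $\eta$.

**Lemma 3.** *For every $\gamma<1$ close enough to $1$, depending only on $\sigma$, there is $c\in(0,1/2)$ with the following property. Suppose that $\zeta$ can be pinched with probability $p$. Suppose also that, for small $\delta$, arbitrarily many inputs*
$$T_i=\gamma\zeta(c\delta)+\sqrt{1-\gamma^2}\,p_i$$
*are available, where the $p_i$ are orthonormal and orthogonal to $V$ and to the curve $\zeta$. Then for every $\varepsilon>0$ there is a finitely supported distribution, giving $z_0$ mass at least $1-\varepsilon$, under which the algorithm stops with $\langle w,z_0\rangle=-1$ with probability at least $p-\varepsilon$.*

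*Proof.* Choose $0<m<\min\{\sigma,\gamma\}$ such that
$$\gamma(1-m)<1-\sigma<\gamma(1+m)<1+\sigma,\qquad m-2\gamma+(1-m)(1-\gamma^2)<-1.\tag{8}$$
This is possible because (8) holds strictly for $m=\sigma$ when $\gamma<1$ is close to $1$. Define $c$ by $m=\gamma(1-2c)$.

Fix $N$ with $(1-\rho^2)^N\le\varepsilon/2$ and put $\eta=\varepsilon/(10N)$. Take $\delta$ small enough for the estimates below, in which $N$ is a constant. Let $V,\mu$ be given by the pinching property, with associated time $n$. By Lemma 1 there is $n_1$ such that, under $\mu$, any state with $d_V\le1-\sigma$ reaches $d_V\le\delta$ within $n_1$ rounds with probability at least $1-\eta$.

Add $M$ equally likely inputs $T_i$ of total mass at most $\eta$, and call a draw of one of them a *trial*. Take $M$ large and their total mass small. Then, with probability at least $1-2\eta$, the first $N$ trials use distinct inputs, the first comes after time $n$, and consecutive trials up to the $(N+1)$-st are more than $n_1+2$ rounds apart. Condition on the times and inputs of such trials. The remaining inputs are i.i.d. from $\mu$.

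Write $\bar w$ for $w$ with its $p_i$-components removed. It determines the margins of all walls and of all unused $T_i$. Call the state *ready* if $d_V(\bar w)\le\delta$ and $\|\bar w-w^\circ\|\le8N$. In a ready state, (P2) and the Lipschitz property give
$$\langle\bar w,\zeta(c'\delta)\rangle=\langle\bar w,z_0\rangle-2c'+o(1),\qquad0\le c'\le1.$$
We also have $\langle\bar w,z_0\rangle\ge1-\delta$ and $\langle\bar w,\zeta(\delta)\rangle\le-1+\delta$. Therefore $\langle\bar w,z_0\rangle=1+o(1)$, and an unused $T_i$ has margin $m+o(1)\in(0,\sigma)$. A trial from a ready state thus updates with either label.

- *Clean label.* The vector $\bar w$ moves a distance $\gamma(1-m)+o(1)$. By (8), $d_V(\bar w)\le1-\sigma$ afterwards.
- *Flipped label.* The vector $\bar w$ moves by $-\gamma(1+m)z_0+o(1)$. By (8), the margin of $z_0$ now lies in $(-\sigma,\sigma)$. With probability at least $1-\eta$ the next input is $z_0$, and it updates with either label. If its label is clean, $\bar w$ returns to within $o(1)$ of its value before the trial, so $d_V(\bar w)\le1-\sigma$. If its label is flipped, we call the trial *successful*.

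After an unsuccessful trial, Lemma 1 restores $d_V(\bar w)\le\delta$ before the next trial with probability at least $1-\eta$. A trial and the rounds following it move $\bar w$ by at most $6$, and the rounds between time $n$ and the first trial move it by at most $2$. So the state is ready at each of the first $N$ trials, until one succeeds. Success requires two specified labels to be flipped. Some trial therefore succeeds with probability at least
$$p-3\eta-2N\eta-(1-\rho^2)^N\ge p-\varepsilon.$$

After a success, $\bar w$ equals a ready state minus $2z_0+o(1)$, and the margin of $z_0$ is exactly $-1$. The walls $-\zeta(t)$ with $t\le\sqrt\delta$ have inner product at least $3-o(1)$ with $w$. The other walls in (P3) have inner product at least $A_\delta-8N-3>1$. Every $T_i$, used or not, has margin at most
$$m-2\gamma+(1-m)(1-\gamma^2)+o(1)<-1.$$
No input can cause another update. ∎

**Lemma 4.** *Let $\rho=0$, $\lambda^2>1+(1+\sigma)^2$ and $\mu(z_0)\ge1-\eta$. With probability at least $1-C\eta$, where $C$ depends only on $\lambda$ and $\sigma$, we have $\langle w_n,z_0\rangle>0$ for all large $n$.*

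*Proof.* Put $g=\langle w,z_0\rangle$ and $\Delta=2(1+\sigma)/\lambda^2<1$. By (5), one update lowers $g$ by less than $(1+\sigma)(1-2/\lambda^2)=1+\sigma-\Delta$. Call a round *critical* if it starts with $-\sigma<g\le1-\Delta$. Then $g$ can fall to $-\sigma$ or below only in a critical round in which $z_0$ is not drawn.

By (4), $z_0$ is drawn in at most $2\lambda^2/\Delta$ critical rounds. So with probability at least $1-\eta(2\lambda^2/\Delta+1)$, it is drawn in every critical round. On this event $g$ stays above $-\sigma$ and there are finitely many critical rounds. Hence eventually $g>1-\Delta$. ∎

### Proofs of Theorem 2

Choose $D$ with $1+\sigma<D<2$ and $\lambda_0:=\sqrt{1+D^2}<\lambda$, and put $\beta=D/\lambda_0$. Let $e_0,e_1,b_1,\dots,b_J$ be orthonormal, and set
$$u=\lambda e_0,\qquad u_0=\lambda_0e_0,\qquad z_0=e_0/\lambda_0+\beta e_1.$$
Every unit vector $z$ with $\langle z,e_0\rangle\ge1/\lambda$ is an admissible input, with clean label $+1$.

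**Step 1: creating one mistake.** We turn the state by many small projections, a device familiar from the theory of products of projections [7] and from the quantum Zeno effect [6]. Let $J$ be large, $\ell=(D^2-D)/J$ and $w_0=z_0$. For $1\le j\le J$ define
$$y_j=\frac{1-\ell-(1+(j-1)\ell)/\lambda_0^2}{\langle w_{j-1},e_1\rangle},\qquad v_j=\frac{e_0}{\lambda_0}+y_je_1+\sqrt{\beta^2-y_j^2}\;b_j,\qquad w_j=w_{j-1}+\ell v_j.$$
The numerators of $y_j$ decrease, and they exceed $D/\lambda_0^2-\ell>0$. The denominators increase, and $y_1=\beta-\ell/\beta$. So $0<y_j<\beta$, and the $v_j$ are unit vectors with
$$\langle u_0,v_j\rangle=1,\qquad\langle w_{j-1},v_j\rangle=1-\ell\ge\sigma.$$
All inner products among $z_0,v_1,\dots,v_J$ are nonnegative. Hence $z_0,v_1,\dots,v_j$ all have margin at least one at $w_j$.

Put $w^*=w_J$ and $D_J=\|u_0-w^*\|$. Expanding each step gives
$$D_J^2=D^2-J\ell^2,\qquad\langle u_0,u_0-w^*\rangle=D^2-J\ell=D.$$
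The unit vector $z=(u_0-w^*)/D_J$ is an admissible input, since $\langle u_0,z\rangle=D/D_J\ge1$. Its margin is
$$\langle w^*,z\rangle=D/D_J-D_J\longrightarrow1-D\qquad(J\to\infty).$$
Fix $J$ so large that this margin lies in $(-1,-\sigma)$.

Let $V_0=\{z_0,v_1,\dots,v_J,-z\}$. For each $v\in V_0$ other than $-z$,
$$\langle-z,v\rangle=(\langle w^*,v\rangle-1)/D_J\ge0.$$
So projecting $w^*$ onto the wall $-z$ gives a point of $C(V_0)$, and $d_{V_0}(w^*)<1-\sigma$.

Give $z_0,v_1,\dots,v_J,z$ rapidly decreasing masses. With probability arbitrarily close to $1-\rho$, the first example is $z_0$ with a clean label. At the state $w_{j-1}$, the earlier inputs and the flipped label of $v_j$ are ignored. With probability arbitrarily close to one, $v_j$ then appears with a clean label before any later input does. So $w^*$ is visited with probability arbitrarily close to $1-\rho$.

**Step 2: pinching.** Put $r=J^{-1/2}\sum_jb_j$. This unit vector is orthogonal to $z_0$ and $e_0$, and it has positive inner product with $v_1,\dots,v_J$ and $-z$. Choose $0<t_0\le\pi/4$ with $\cos t_0\ge\lambda_0/\lambda$. Define admissible inputs
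$$\zeta(t)=\cos t\;z_0-\sin t\;r,\qquad0\le t\le t_0.$$

Let $\Gamma$ run from $-z$ to $-\zeta(t_0)$ through their normalized convex combinations, and then along $-\zeta(t)$ down to $t=\delta$. The negative of each point of $\Gamma$ is admissible. Call $v_1,\dots,v_J$ and the walls on the first arc *early*, and the remaining walls $-\zeta(t)$ *late*. Early walls satisfy $\langle v,r\rangle\ge\nu$ for some $\nu>0$ independent of $\delta$.

For large $R$ we have $z_0+Rr\in C(V_0\cup\Gamma)$. So Lemma 2 applies and gives (P1). We verify (P2) and (P3) on its good event. Constants below do not depend on $\delta$ or $\eta$.

Follow the run after $w^*$, and put $g=\langle w,z_0\rangle$ and $R=\langle w,r\rangle$. Then $g\ge\sigma$, and $R$ is positive and non-decreasing, with increments at most one. Let $\Psi$ be the distance from $w$ to the half-plane
$$\{g'z_0+R'r:\ g'\le1,\ R'\in\mathbb R\}.$$
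Its nearest point to $w$ is $\min\{g,1\}z_0+Rr$. Updates on $z_0$ and on late walls do not increase $\Psi$.

An early update with loss $\ell'$ raises $\Psi$ by at most $\ell'$ and raises $R$ by at least $\nu\ell'$. Once $R\ge2/\nu$, the nearest point above lies in every early halfspace, so early updates no longer increase $\Psi$. Consequently $\Psi\le C_0$ throughout, for a constant $C_0$. It follows that
$$\langle w,v\rangle\ge\nu R-1-C_0\quad\text{for every early wall }v.\tag{9}$$

So there is a constant $R_1>\langle w^*,r\rangle$ such that no early update occurs once $R\ge R_1$. When $R$ first reaches this level, $R\le R_1+1$ and $g\le1+C_0$. From then on, $g$ increases only by being reset to one. Each late update lowers $g$ at least as much as it raises $R$, because $t_0\le\pi/4$. Therefore $g\le1$ whenever $R\ge R_2:=R_1+1+C_0$.

At the final state, (P1) gives $g\ge1-\delta$ and $R\sin\delta-g\cos\delta\ge1-\delta$. Hence $R\ge(1-\delta)\cot(\delta/2)$, which exceeds $R_2+1$ for small $\delta$. The last update that changed $R$ was thus on a late wall $-\zeta(t)$, and just after it
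$$R\sin t=1+g\cos t\le1+\cos t.$$
So $R\le\cot(t/2)\le\cot(\delta/2)$. We conclude that $g=1+O(\delta)$ and $R\delta=2+O(\delta)$, which gives (P2).

Property (P3) follows from (9) for early walls, and from $\langle w,-\zeta(t)\rangle\ge R\sin t-1$ for late walls with $t>\sqrt\delta$. Thus $\zeta$ can be pinched with probability $1-\rho$.

**Step 3: conclusion.** Take $\gamma>\lambda_0/\lambda$ in Lemma 3, and let the $p_i$ be new coordinate directions. For small $\delta$,
$$\langle T_i,e_0\rangle=\gamma\cos(c\delta)/\lambda_0\ge1/\lambda,$$
so the $T_i$ are admissible. Lemma 3 gives (a). Applying it with $\varepsilon/(1+C)$ in place of $\varepsilon$, we also obtain (b) from Lemma 4. ∎

### Proofs of Theorem 3

Let $e_0,e_1,\dots$ be the coordinate vectors and put $\varphi(t)=\mathcal K(te_0,\cdot)$. We choose $0<t_0<t_1$ below. The points $te_0$ with $0\le t\le t_0$ have clean label $+1$, and $t_1e_0$ has clean label $-1$. Put
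$$z_0=\varphi(0),\qquad\zeta(t)=\varphi(t),\qquad V_0=\{\varphi(0),-\varphi(t_1),-\varphi(t_0)\}.$$

Suppose $e^{-t_1^2}<\sigma$, and give $0,t_1e_0,t_0e_0$ rapidly decreasing masses. With probability arbitrarily close to $(1-\rho)^2$, the first two updates are clean updates at $0$ and $t_1e_0$. They produce
$$w^*=\varphi(0)-(1+e^{-t_1^2})\varphi(t_1).$$
As $t_1\to\infty$ and $t_1-t_0\to0$, the norm of $w^*$ stays bounded and its inner products with all three walls tend to one. A multiple of $w^*$ by a factor tending to one then lies in $C(V_0)$. So we can fix $t_0,t_1$, depending only on $\sigma$, with $d_{V_0}(w^*)\le1-\sigma$.

Fix $\gamma$ as in Lemma 3 and let
$$u(x)=b\left(\tfrac{t_0+t_1}2-x_0\right)e^{-\|x\|^2}.$$
Choose $b$ so large that $u(te_0)\ge1/\gamma$ on $[0,t_0]$ and $u(t_1e_0)\le-1$. This function is a combination of $\mathcal K(0,\cdot)$ and a first derivative of the kernel at $0$. Its norm depends only on $\sigma$, and not on the dimension. Put $\Lambda_s=\max\{\|u\|,3\}$.

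Apply Lemma 2 to the path $-\varphi(t)$, with $t$ decreasing from $t_0$ to $\delta$. The function $(1-b'x_0)e^{-\|x\|^2}$ satisfies all walls for large $b'$. We obtain (P1). On the good event, every state after $w^*$ has the form
$$F(t):=e^{t^2}w(te_0)=A-\sum_ic_ie^{2\tau_it},\qquad c_i>0,\quad\delta\le\tau_i\le t_1.$$
Thus $F$ is decreasing and concave. Updates at $0$ change only $A$ and set $F(0)=1$, while the other updates lower $F$. So $F(0)\le1$ throughout.

Let the last update away from $0$ be at $\tau e_0$. Then $F(0)-F(\tau)\le1+e^{\tau^2}$ from that time on. By concavity,
$$F(0)-F(\delta)\le\frac\delta\tau\bigl(1+e^{\tau^2}\bigr)\le\max\bigl\{1+e^\delta,\ \sqrt\delta\,(1+e^{t_1^2})\bigr\}=2+o(1).$$
Together with (P1), this gives $F(0)=1+o(1)$ and $F(\delta)=-1+o(1)$. On $[0,\delta]$ the derivative $F'$ varies by a factor of at most $e^{2t_1\delta}$, so (P2) holds. For $\sqrt\delta\le t\le t_1$, concavity gives $F(t)\le1-\delta^{-1/2}$, so (P3) holds. Hence $\zeta$ can be pinched with probability $(1-\rho)^2$.

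Finally, let $x^{(i)}=c\delta e_0+ae_i$ for $i\ge1$, where $e^{-a^2}=\gamma$. Then $u(x^{(i)})=\gamma u(c\delta e_0)\ge1$. Moreover,
$$\mathcal K(x^{(i)},te_0)=\gamma\,\mathcal K(c\delta e_0,te_0),\qquad\mathcal K(x^{(i)},x^{(j)})=\gamma^2\quad(i\ne j).$$
So $T_i=\mathcal K(x^{(i)},\cdot)$ has the form required by Lemma 3. Lemmas 3 and 4 finish the proof. ∎

### Proofs of Theorem 4

For $s=-1$, an example $(x,y)$ causes an update exactly when $|f(x)|<1$, and the update sets $f(x)=y$. The criterion does not involve the label. So each update uses a flipped label with conditional probability $\rho$.

Choose $a>0$ with $\kappa=e^{-a^2}>1/\lambda$. Let $\mu$ put mass $1-\eta$ at $0$ and spread mass $\eta$ uniformly on $I=[a,a+b]$. For small $b$, the function $u=\lambda\mathcal K(0,\cdot)$ is at least one on the support. Without flips all coefficients are positive, which proves the last claim of the theorem.

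First consider the limiting recursion in which $I$ is replaced by the point $a$, and updates at $a$ are always allowed. Track the pair $(f(0),f(a))$. A clean first update at $0$ gives $(1,\kappa)$. From any pair $(1,m)$ with $|m|<1$, consider the following *cycle*.

1. Any positive number of clean updates at $a$ gives $(1+\kappa(1-m),\,1)$. Here $f(0)>1$. This step may be absent.
2. The first flipped update at $a$ gives $(1-\kappa(1+m),\,-1)$. Here $|f(0)|<1$.
3. An update at $0$ follows. Put $m'=-1+\kappa^2(1+m)\in(-1,1)$. A clean label gives $(1,m')$, and a new cycle starts. A flipped label gives $(-1,\,m'-2\kappa)$, and $m'-2\kappa<-1$.

Choose $N$ with $(1-\rho)^N\le\varepsilon/4$, and put $\eta=\varepsilon/(4N+4)$. Choose $T$ so that a sum of $N$ independent geometric variables with success probability $\rho$ exceeds $T$ with probability at most $\varepsilon/4$.

Up to $N$ cycles, with at most $T$ updates at $a$ in total, involve only finitely many strict inequalities. By continuity, for small $b$ they persist when the updates take place anywhere in $I$. Explicitly:

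- $|f|<1$ on all of $I$ at the start of each cycle;
- $f(0)>1$ during step 1;
- $|f(0)|<1$ after step 2;
- $f<-1$ on all of $I$ after a flipped update at $0$.

It remains to check that the algorithm cannot stop during step 1. Before an update at $x\in I$, the function $f$ is analytic and non-constant, and $x$ has an absolutely continuous conditional law. So almost surely $x$ is interior to $I$ and $f'(x)\ne0$. The update adds a multiple of $\mathcal K(x,\cdot)$, whose derivative vanishes at $x$. Afterwards $f(x)=1$ and $f'(x)\ne0$, so $|f|<1$ on a subinterval of $I$. Another update in $I$ therefore occurs almost surely.

The first example is $(0,+1)$ with probability $(1-\eta)(1-\rho)$. After each step 2, the next input is $0$ with probability $1-\eta$, and its label is flipped with probability $\rho$. Hence, with probability at least
$$1-\rho-(N+1)\eta-\varepsilon/4-(1-\rho)^N\ge1-\rho-\varepsilon,$$
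one of the first $N$ cycles ends with a flipped update at $0$. Then $f\le-1$ on the whole support. The algorithm stops, and $\operatorname{err}(f)=1$. ∎
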